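# The Iterated-Logarithm Cost of Decoupling Lattice Systems That Forget Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a large dynamic system whose state distribution is approximated by treating groups of variables as independent. The resulting error is the mutual information between the groups, and Boyen and Koller (1999) bound it by a quantity proportional to their volume. We determine how far this dependence can be reduced for dynamic Bayesian networks on a $d$-dimensional lattice. We assume bounded domains, independent initial values, and *local forgetting*: any $k$ variables forget the starting state exponentially fast after $O(\log k)$ steps. Without evidence, we prove that a region $A$ with boundary $\partial A$ shares $O(|\partial A|\log^*|A|)$ nats with the rest of the system. For $d\ge2$ we construct systems that attain this order, even when the interaction at each boundary site is weak or sparse. For a randomly shifted cube, the iterated logarithm disappears in expectation. With single-site evidence and $d\ge2$, the worst case for a cube is $\Theta(|\partial A|\log|A|)$ if the exact filter also forgets locally, and $\Theta(|A|)$ if only the dynamics does.

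## Introduction

Consider an agent that must forecast the traffic in a city. A dynamic Bayesian network (DBN) describes the dynamics compactly, because each intersection affects only its neighbors (Dean & Kanazawa 1989). The joint distribution of the state is still too large to store. The agent therefore divides the city into districts and keeps a separate distribution for each, as in (Boyen & Koller 1998). How much does it lose?

Boyen and Koller (1999), hereafter BK, identify the loss with mutual information. They bound it by weighing the correlation that interaction creates against the correlation that mixing destroys. Their bound is proportional to the number of variables in the districts. Yet districts touch only along their borders, and old correlations fade. One would therefore expect an *area law*, that is, a loss proportional to the size of the border.

Area laws have since been studied in physics. They hold for Gibbs distributions with bounded local interactions (Wolf *et al.* 2008), and for a class of gapped one-dimensional processes with detailed balance (Firanko, Goldstein, & Arad 2022). The published bounds based on rapid mixing carry an extra logarithm. Kastoryano and Eisert (2013) obtain a correction that depends on the size of the whole system. Brandão *et al.* (2015) obtain $O(|\partial A|\log|A|)$ for continuous-time quantum processes that are frustration-free or have a pure fixed point. They ask whether the correction is real or an artifact of the proof.

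We settle the corresponding question for classical lattice DBNs with bounded domains and independent initial values that forget locally. Without evidence, and in dimension $d\ge2$, a correction is unavoidable, and its exact order is the iterated logarithm $\log^*|A|$. The table lists our worst-case bounds for a cube of side $\ell$ in dimension $d\ge2$.

| Setting | Information shared with the outside |
|---|---|
| No evidence, randomly shifted cube | $O(\ell^{d-1})$ in expectation |
| No evidence, fixed cube | $\Theta(\ell^{d-1}\log^*\ell)$ |
| Single-site evidence, filter also forgets locally | $\Theta(\ell^{d-1}\log\ell)$ |
| Single-site evidence, only the dynamics forgets | $\Theta(\ell^d)$ |

The second row is our main result. Its lower bound survives both of the architectural assumptions that BK use for disjoint groups, when these are imposed site by site. Weak interaction of strength $\delta$ multiplies it by $\delta$. Sparse interaction at rate $\delta$ only subtracts about $\log^*(1/\delta)$ from $\log^*\ell$. The bound applies to every belief state that factors across the boundary, however it is computed.

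The construction stores old information in long parities that are re-randomized at each step. This device comes from secret sharing and private circuits (Herzberg *et al.* 1995; Ishai, Sahai, & Wagner 2003). Hidden correlations are also a known obstacle to area laws (Brandão & Horodecki 2015). The new ingredient is a recursive layout that fits an unbounded number of such parities behind each unit of boundary. The matching upper bound rests on an information measure that passes from one scale to an exponentially larger one with only a summable additive loss.

## Factored beliefs in lattice DBNs

In this section, we define our systems and recall the bound of BK. Distances in $\mathbb Z^d$ are in the maximum norm, and information is measured in nats. The boundary $\partial A$ is the set of nearest-neighbor edges of $\mathbb Z^d$ with exactly one end in $A$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1, and $h$ for the binary entropy function.

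**Definition 1** A *lattice DBN* has a variable $X_v$ with at most $q$ values at each site $v$ of a finite set $V\subset\mathbb Z^d$. The parents of $X_v^{(t+1)}$ lie in slice $t$, within distance 1 of $v$. The conditional probability tables may depend on the site, but not on time. The variables in slice 0 are independent. Sites outside $V$ hold constants.

Let $\mu$ be a distribution over states, and let $G_1,\dots,G_m$ partition $V$. Among distributions that factor over this partition, the product of the marginals of $\mu$ minimizes the KL divergence from $\mu$. The minimum is the *projection error*

$$\sum_i H[X_{G_i}]-H[X_V]\;\le\;\sum_i I[X_{G_i};X_{G_i^c}]. \tag{1}$$

For two groups, it equals $I[X_{G_1};X_{G_2}]$.

BK define the *mixing rate* of a transition as one minus the largest total variation distance between two of its output distributions. Let $\gamma_{ij}$ be the one-step mixing rate from $G_i$ to $G_j$, with the other parents held fixed. After a long period of weak interaction, the bound in their Theorem 8 tends to

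$$\ln|\mathrm{dom}(G_1\cup G_2)|\cdot\frac{3\,(1-\min[\gamma_{12},\gamma_{21}])}{\gamma_{11}+\gamma_{22}-\gamma_{11}\gamma_{22}}.$$

The first factor grows with the volume. Moreover, $\gamma_{ii}$ can be exponentially small in $|G_i|$, even for a group of noisy variables that never interact. To study large groups, we need a mixing assumption whose constants need not deteriorate with size.

**Definition 2** Let $\gamma_s[A]$ be the mixing rate of the $s$-step transition from the full state to $X_A$. A lattice DBN *forgets locally*, with constants $K,\lambda>0$, if

$$1-\gamma_s[A]\le K|A|e^{-\lambda s}\qquad\text{for all }A\text{ and all }s\ge1.$$

This is the usual notion of exponential ergodicity for interacting systems. It implies convergence to a unique stationary distribution, so the bounds that we prove without evidence for all large $t$ also hold in the steady state. Below, $C$ and $c$ denote positive constants that depend only on $d,q,K,\lambda$, and may change from line to line.

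## Weak and sparse interaction

We begin with the lower bound. Let $G_1,G_2$ be two cubes of side $\ell$ that meet along a face, and let $V=G_1\cup G_2$. We apply BK's notions of interaction to each site on this interface.

**Definition 3** The interface is *$\delta$-weak* if changing the state of one group changes the next-step distribution of any site in the other by at most $\delta$ in total variation.

It is *$\delta$-sparse* if each pair of facing sites has a binary *switch*, stored at one of them, with the following properties. The switch is redrawn independently at each step, and equals 1 with probability $\delta$. Both sites may read it, but while it is 0 they read nothing else from the other group.

We work first in the plane, with $G_1=[1,\ell]^2$, and with $G_2$ its mirror image under $(x,y)\mapsto(x,1-y)$.

A *strand* is a vertical interval of sites. A *chain* is a sequence of strands $\sigma_1,\sigma_2,\dots$ in consecutive columns. They all have the same top height, and the bottom height rises by 0 or 1 from each strand to the next. We call $j$ the *age* of $\sigma_j$. A *layout* is a collection of chains whose strands are disjoint.

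Each site holds a *data bit* and a *mask bit*. Masks are redrawn uniformly at every step, and data bits outside the strands are set to 0. A strand $\sigma_j$ computes its new data from the previous slice as follows, with all sums taken modulo 2.

1. It copies the data of $\sigma_{j-1}$ at the same heights, or takes zeros if $j=1$. If $\sigma_{j-1}$ has an extra site at the bottom, that bit is added to the lowest bit of $\sigma_j$.
2. It adds its *input*, if it has one, to its lowest bit.
3. For every two adjacent sites of the strand, it adds the mask of the lower site to both data bits.

Each new data bit depends only on sites within distance 1. In $G_2$ we use the mirror image of the layout and of these rules, with independent masks. The *parity* of a strand is the sum of its data bits.

**Lemma 1** *Suppose that the inputs, and any other bits stored at the sites, are generated without reference to data or masks. Fix the initial state and a time $t\ge2$.*

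1. *If $t\ge j$, the parity of $\sigma_j$ at time $t$ is the sum, over $i\le j$, of the input received by $\sigma_i$ in the step into slice $t-j+i$.*
2. *Condition on all random choices up to time $t$ except the masks of slice $t-1$. Then the distribution of the time $t$ data in a set $A$ is determined by the parities of the strands wholly contained in $A$.*

**Proof** Step 1 transfers the parity, step 2 adds the input, and step 3 leaves the parity unchanged. This gives the first claim.

The masks of slice $t-1$ are uniform and independent of the other choices. On each strand, step 3 maps them linearly onto the vectors of even weight. Under the conditioning, the strands are therefore independent, and each is uniform subject to its parity. Any proper subset of a strand then holds uniform bits. ∎

Thus a strand can safely hold information of age $j$ if it has $2^j$ sites. The next lemma packs many such strands behind the interface.

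**Lemma 2** *For all integers $M,\ell\ge1$, there is a layout in $[1,\ell]^2$ such that:*

1. *every strand of age $j$ has at least $2^j$ sites;*
2. *the first $M$ strands of every chain have their bottom at height 1;*
3. *at least $\frac{\ell}{2}\,(\log^*\ell-\log^*(20M)-2)$ strands have age greater than $M$.*

**Proof** We define layouts $L_k$ of width $W_k$ and height $N_k$. The layout $L_0$ is empty, with $W_0=1$ and $N_0=0$. For $k\ge1$, put

$$P_k=M+N_{k-1},\qquad W_k=P_k\,(1+4^kW_{k-1}),\qquad N_k=N_{k-1}+2^{W_k}.$$

The layout $L_k$ has one new chain of $W_k$ strands. Its $j$th strand lies in column $j$, and extends from height

$$1+\min[\max[j-M,0],\,N_{k-1}]$$

to height $N_k$. This chain runs along the interface for $M$ columns and then lifts away from it. In the columns beyond $P_k$, it leaves the heights $1,\dots,N_{k-1}$ free. We fill that space with $4^kP_k$ copies of $L_{k-1}$, side by side. Each new strand has at least $2^{W_k}$ sites, so the first two properties hold by induction.

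Let $\rho_kW_k$ be the number of strands of age greater than $M$ in $L_k$. Counting only columns beyond $P_k$, and using $P_k/W_k\le4^{-k}$, we get

$$\rho_k\ge(1-4^{-k})(1+\rho_{k-1}).$$

By induction, $\rho_k\ge k-\sum_{j\le k}j4^{-j}\ge k-\frac12$.

Next we bound the height. Let $k\ge2$ and $N=N_{k-1}$. Since $N\ge2^{W_{k-1}}$, $W_{k-1}\ge4^{k-1}M$ and $N_1=2^{5M}$, each of $M$, $W_{k-1}$, $4^k$ and $32$ is at most $N$. Hence $W_k\le4N^3$ and $N_k\le2^{5N^3}$, which gives $N_k^4\le2^{N^4}$. As $N_1^4=2^{20M}$, we obtain

$$\log^*N_k\le k+\log^*(20M)\qquad(k\ge1).$$

Take the largest $k$ with $N_k\le\ell$. Then $\ell<N_{k+1}$, so $k\ge\log^*\ell-\log^*(20M)-1$. Since $W_k\le\ell$, the square holds $\lfloor\ell/W_k\rfloor\ge\ell/(2W_k)$ copies of $L_k$ side by side. These give the third property. ∎

**Theorem 3** *Let $d\ge2$, $\ell\ge1$ and $0<\delta\le1$. There are two lattice DBNs on $G_1\cup G_2$, with $q=16$, that forget locally with $K=4$ and $\lambda=\ln2$, and satisfy the following at every time $t\ge\log_2\ell+2$.*

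1. *The first has a $\delta$-weak interface, and*
$$I[X_{G_1};X_{G_2}]\ge\frac{\delta}{6}\,\ell^{d-1}(\log^*\ell-6).$$
2. *The second has a $\delta$-sparse interface, and*
$$I[X_{G_1};X_{G_2}]\ge\frac15\,\ell^{d-1}\big(\log^*\ell-\log^*(40/\delta)-2\big).$$
*This bound also holds conditionally on the history of all the switches.*

**Proof** It suffices to treat $d=2$. In higher dimensions we stack $\ell^{d-2}$ independent copies. Mutual information adds over the copies, and local forgetting is preserved because total variation is subadditive over products.

Each site $(x,1)$ stores an additional uniform bit $R_x$, redrawn at every step. We use the layout of Lemma 2, and give inputs only to the first $M$ strands of each chain. These strands touch the interface, so at most one of them in $G_1$ lies in any column $x$.

*Weak interface.* Take $M=1$. The input in column $x$ of $G_1$ is $R_x$. The mirror input is $R_x$ with probability $\delta$ and 0 otherwise, as decided by a private coin. This interface is $\delta$-weak.

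Every age is at most $\log_2\ell\le t-2$. By Lemma 1, the parity of a strand is therefore a uniform bit, which its mirror image copies with probability $\delta$ and otherwise replaces by 0. Different strands use different bits and coins, so these pairs of parities are independent. Each pair has mutual information

$$h(\delta/2)-h(\delta)/2\ge(\delta/2)\ln2,$$

where the inequality is the concavity of $-z\ln z$ between $1-\delta$ and 1. Apply the data processing inequality and Lemma 2, with $\log^*20=4$ and $(\ln2)/4>1/6$.

*Sparse interface.* Take $M=\lceil1/\delta\rceil\le2/\delta$. Site $(x,1)$ also stores a switch $B_x$, and both inputs in column $x$ equal $B_xR_x$. Each strand then has the same parity as its mirror image.

By Lemma 1, the parity of a strand of age greater than $M$ is a sum of $M$ terms $B_x^{(r)}R_x^{(r)}$. Different strands of $G_1$ use disjoint sets of pairs $(x,r)$. Given the switches, these parities are therefore independent, and each is uniform unless all its switches are 0. That exception has probability at most $1/e$.

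With or without conditioning on the switches, the mutual information is at least the entropy of these parities given the switches. This is at least $(1-1/e)\ln2>2/5$ per strand. Apply Lemma 2 again.

*Local forgetting.* Let $A$ be nonempty and $s\ge\log_2|A|+2$. A strand contained in $A$ has age at most $s-2$. Its parity at time $s$ thus depends only on random choices made after slice 0. The masks, switches and bits $R_x$ in slice $s$ are freshly drawn. By Lemma 1, the distribution of $X_A^{(s)}$ does not depend on the initial state. For smaller $s$, we have $4|A|2^{-s}>1$ and there is nothing to prove. ∎

These systems forget in a very strong sense: any $k$ sites are *exactly* stationary after $\lceil\log_2k\rceil+2$ steps. Nevertheless, each level of the layout contributes about one parity per boundary site. A level needs only a small fraction of the interface to receive its inputs, and leaves the rest to the levels beneath it. Making interactions rarer merely lengthens the stretch over which a chain collects them.

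## Measuring correlation at a boundary

We now develop the tools for a matching upper bound. In this section and the next two, the system is any lattice DBN that forgets locally, in any dimension $d\ge1$, without evidence.

Fix a time $t$. We write $X_A$ for $X_A^{(t)}$, and $\hat X_A$ for the trajectory of $A$ over the slices $0,\dots,t$. For an integer $s\ge1$, let $Z_s$ be the history of the whole system up to time $t-s$. It is empty if $s>t$, and we allow $s=\infty$. A subscript $s$ on $H$ or $I$ means conditioning on $Z_s$. Let $\mathrm{rim}(A)$ be the set of sites outside $A$ within distance 2 of it.

Three facts hold conditionally on $Z_s$.

- **(F1)** $H_s[\hat X_A]\le s|A|\ln q$, since at most $s$ slices are unknown.
- **(F2)** Sets at pairwise distance greater than $2s$ have mutually independent trajectories. Indeed, a trajectory is determined by the independent random choices made within distance $s$.
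- **(F3)** $\hat X_A$ and $\hat X_{A^c}$ are independent given $\hat X_{\mathrm{rim}(A)}$. Indeed, the joint distribution is a product of factors, each involving a set of sites of diameter at most 2.

We first restate local forgetting as a bound per site. Similar block arguments appear in (Marcovici, Sablik, & Taati 2019).

**Lemma 4** *For all finite $A$ and all $s$, we have $I[X_A;Z_s]\le\epsilon_s|A|$, where $\epsilon_s=Ce^{-cs}$.*

**Proof** We may assume $s\le t$. Let $m=\lceil e^{\lambda s/(2d)}\rceil$. For each coordinate, choose $2s$ consecutive residues modulo $m$, and discard the sites whose coordinate has one of these residues. By averaging, some choice discards at most $2ds|A|/m$ sites of $A$. Each discarded site accounts for at most $\ln q$ nats.

The remaining sites form nonempty pieces $A_j$ of size at most $m^d$, at pairwise distance greater than $2s$. By (F2), their joint information about $Z_s$ is at most $\sum_jI[X_{A_j};Z_s]$.

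The distribution of $X_{A_j}$ given $Z_s$ is within total variation $Km^de^{-\lambda s}\le Ce^{-\lambda s/2}$ of its unconditional distribution. If two distributions of $X_{A_j}$ are at distance $\theta$, Fano's inequality applied to a maximal coupling shows that their entropies differ by at most

$$\theta|A_j|\ln q+h(\theta)\le(\ln q+2)\sqrt\theta\,|A_j|.$$

Summing over $j$ proves the claim. ∎

**Definition 4** For finite sets $T\subseteq S$, the *exposure* of $T$ in $S$ is

$$\Phi_s(T,S)\triangleq I_s[X_T;\hat X_{S^c}\mid X_{S\setminus T}].$$

We write $\Phi_s(S)$ for $\Phi_s(S,S)$.

The exposure measures what $T$ reveals about the history of the outside, beyond what the rest of $S$ reveals. Note that $I[X_S;X_{S^c}]\le\Phi_\infty(S)$.

**Lemma 5** *Exposure obeys the following rules.*

1. *(Restart) If $s\le s'\le\infty$, then $\Phi_{s'}(T,S)\le\Phi_s(T,S)+\epsilon_s|S|$.*
2. *(Splitting) If $S_1,\dots,S_m$ are disjoint subsets of $S$, then*
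$$\Phi_s(T,S)\le\sum_j\Phi_s(T\cap S_j,S_j)+\Big|T\setminus\bigcup_jS_j\Big|\ln q.$$
3. *(Core) If $S\setminus T$ is at distance greater than $2s$ from $S^c$, then $\Phi_s(S)=\Phi_s(T,S)$.*

**Proof** Write

$$\Phi_s(T,S)=H_s[X_T\mid X_{S\setminus T}]-H_s[X_T\mid X_{S\setminus T},\hat X_{S^c}]. \tag{2}$$

For the first rule, note that $Z_{s'}$ is a function of $Z_s$. Replacing $s$ by $s'$ cannot decrease the second entropy. It increases the first by $I[X_T;Z_s\mid X_{S\setminus T},Z_{s'}]\le I[X_S;Z_s]$. Now apply Lemma 4.

For the second rule, let $T_j=T\cap S_j$. Since $S_j\setminus T_j\subseteq S\setminus T$, the first entropy in (2) is at most

$$\sum_jH_s[X_{T_j}\mid X_{S_j\setminus T_j}]+\Big|T\setminus\bigcup_jS_j\Big|\ln q.$$

The second entropy is at least

$$\sum_jH_s[X_{T_j}\mid X_{T_1},\dots,X_{T_{j-1}},X_{S\setminus T},\hat X_{S^c}]\;\ge\;\sum_jH_s[X_{T_j}\mid X_{S_j\setminus T_j},\hat X_{S_j^c}],$$

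because the conditioning on the right determines that on the left. Subtracting gives the rule.

For the third rule, the chain rule gives $\Phi_s(S)=I_s[X_{S\setminus T};\hat X_{S^c}]+\Phi_s(T,S)$. The first term vanishes by (F2). ∎

## Randomly placed clusters

These rules reduce a question at scale $w$ to questions at scale about $\ln^2w$. Used directly on cubes, they lose a constant factor at each reduction, because cutting a boundary layer into small cubes creates new faces. We avoid this loss by following a single face and averaging over its position.

**Definition 5** Let $w\ge2$ be a power of two. A *$w$-column* consists of an oriented coordinate direction called the height, a cube $\Gamma$ of side $w^5$ in the other $d-1$ coordinates, and an integer $b$. For $d=1$, $\Gamma$ is a single point. Put

$$S_i=\Gamma\times(b,i],\qquad T_i=\Gamma\times(i-w,i].$$

The *window* of the column is the set of integers in $(b+w^3,b+2w^3]$. Let $\Psi(w)$ be the supremum, over all $w$-columns and all $s\ge w/2$, of the average of $\Phi_s(T_i,S_i)/|\Gamma|$ over $i$ in the window.

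For large $x$, let $\tau(x)$ be the power of two in $[\ln^2x,2\ln^2x)$. Then $\epsilon_{\tau(x)/2}$ decreases faster than any power of $x$.

**Lemma 6** $\Psi(w)\le C$ *for all $w$.*

**Proof** Let $w$ be large enough that $u=\tau(w)$ satisfies $2\le u\le w/2$. We show that

$$\Psi(w)\le\Psi(u)+C/w. \tag{3}$$

This suffices. Iterating (3) reaches a bounded scale, where we use $\Psi(w)\le w\ln q$, and the errors are dominated by a geometric series.

Fix a $w$-column and put $s=u/2$. By the restart rule, replacing any $s'\ge w/2$ by $s$ costs at most $2w^3\epsilon_s|\Gamma|\le C|\Gamma|/w$. Divide $T_i$ into its top part $U_i=\Gamma\times(i-u,i]$ and the remainder $T_i'=S_{i-u}\setminus S_{i-w}$. The chain rule gives

$$\Phi_s(T_i,S_i)=\Phi_s(U_i,S_i)+I_s[X_{T_i'};\hat X_{S_i^c}\mid X_{S_{i-w}}]. \tag{4}$$

*The top part.* Partition $\Gamma$ into cubes $\Gamma'$ of side $u^5$. Partition the window into intervals of the form $(b'+u^3,b'+2u^3]$, and note that each has $b'\ge b$. For $i$ in such an interval, the boxes $\Gamma'\times(b',i]$ are disjoint subsets of $S_i$ that cover $U_i$. Each pair $(\Gamma',b')$ defines a $u$-column whose window is that interval. By the splitting rule, the first term of (4) has average at most $|\Gamma|\Psi(u)$.

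*The remainder.* By (F3), we may replace $S_i^c$ by $\mathrm{rim}(S_i)$ in the second term. The rim consists of a roof $\Gamma\times\{i+1,i+2\}$, a floor $F=\Gamma\times\{b-1,b\}$, and walls. The number of wall sites is at most

$$\big((w^5+4)^{d-1}-w^{5(d-1)}\big)(2w^3+4)\le C|\Gamma|/w^2.$$

By (F1), omitting them costs at most $C|\Gamma|/w$. The roof is at distance $u+1>2s$ from $S_{i-u}\cup F$. By (F2), it can then be omitted at no cost. What remains is

$$I_s[X_{T_i'};\hat X_F\mid X_{S_{i-w}}]=g(i-u)-g(i-w),\qquad g(j)\triangleq I_s[X_{S_j};\hat X_F].$$

The function $g$ is nondecreasing, and by (F1) it lies between 0 and $2s|\Gamma|\ln q$. When we sum over $i$, each increment $g(j)-g(j-1)$ is counted at most $w$ times. The average over the $w^3$ values of $i$ is thus at most $2s|\Gamma|(\ln q)/w^2\le C|\Gamma|/w$. This proves (3). ∎

The last step is a form of the information saturation argument used for one-dimensional area laws (Hastings 2007; Brandão & Horodecki 2015). Here it ensures that the coefficient of $\Psi(u)$ in (3) is exactly one.

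We say that a cube of side $\ell$ is *randomly placed* if it equals $z+\omega+[0,\ell)^d$, where $z$ is fixed and $\omega$ is uniform on $\{0,\dots,\ell-1\}^d$.

**Theorem 7** *Consider a lattice DBN that forgets locally, without evidence. If $Q$ is a randomly placed cube of side $\ell$ and $\ell/2\le s\le\infty$, then $\boldsymbol E\,\Phi_s(Q)\le C\ell^{d-1}$. In particular, at every time,*

$$\boldsymbol E\,I[X_Q;X_{Q^c}]\le C\ell^{d-1}.$$

**Proof** For bounded $\ell$, use $\Phi_s(Q)\le\ell^d\ln q$. Otherwise let $w=\tau(\ell)$, and assume that $\ell\ge w^6>4w^3$. Let $T$ be the set of sites of $Q$ within distance $w$ of $Q^c$. The restart and core rules give

$$\Phi_s(Q)\le\Phi_{w/2}(T,Q)+C.$$

Consider one face of $Q$, and measure height along its outward normal. Let $i$ be the height of its outermost layer. Let $b$ be the multiple of $w^3$ such that $i\in(b+w^3,b+2w^3]$. Remove a margin of width $2w^3$ around the face. Pack the rest with $(d-1)$-dimensional cubes $\Gamma$ of side $w^5$, in a grid pattern fixed relative to $Q$. To each $\Gamma$ attach the box $\Gamma\times(b,i]$.

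Do this for all $2d$ faces. Because of the margins, the boxes are disjoint subsets of $Q$, and each meets $T$ in exactly its top $w$ layers. They cover all but at most $Cw^6\ell^{d-2}\le C\ell^{d-1}$ sites of $T$. By the splitting rule, it remains to bound the expected exposure of each box.

Fix the coordinates of $\omega$ parallel to the face. This fixes $\Gamma$, and leaves $i$ uniform on $\ell$ consecutive integers. These are covered by at most $\ell/w^3+2\le2\ell/w^3$ windows. Since exposure is nonnegative, its expectation is at most $2\Psi(w)|\Gamma|$. The sets $\Gamma$ have total size at most $2d\ell^{d-1}$, so Lemma 6 completes the proof. ∎

Thus the correlation in Theorem 3 depends on where the boundary lies. A system can concentrate extra information along chosen surfaces, but not along most translates of them.

## Arbitrary clusters

We now treat a fixed region of any shape. We round it to coarser and coarser random grids until it vanishes. There are about $\log^*|A|$ roundings, and Theorem 7 lets us pay $O(|\partial A|)$ for each.

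**Theorem 8** *In a lattice DBN that forgets locally, without evidence, every finite set $A$ satisfies, at every time,*

$$I[X_A;X_{A^c}]\le C\,|\partial A|\,(1+\log^*|A|).$$

**Proof** Let $J(A)=I[X_A;X_{A^c}]$. This function is nonnegative, submodular, and invariant under complementation. Hence $J(A\cup S)$ and $J(A\setminus S)$ are both at most $J(A)+J(S)$.

We also use a standard isoperimetric inequality. If a cube $Q$ of side $L$ contains $n$ edges of $\partial A$, then

$$\min[\,|A\cap Q|,\ |Q\setminus A|\,]\le2Ln. \tag{5}$$

To see this, join each ordered pair of sites of $Q$ by the path that corrects their coordinates in order. Each edge lies on at most $L^{d+1}$ paths, so $|A\cap Q|\cdot|Q\setminus A|\le L^{d+1}n$. One of the two factors is at least $L^d/2$.

*Rounding.* Let $\ell_0=1$, $\ell_1=64$, and $\ell_{k+1}=2^{\sqrt{\ell_k}}$ for $k\ge1$. Each scale divides the next. The numbers $v_k=\sqrt{\ell_k}/4$ satisfy $v_1=2$ and $v_{k+1}\ge2^{v_k}$. So the first index $m$ with $\ell_m>2|A|$ is at most $\log^*|A|+C$.

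Take nested grids with these side lengths, all shifted by one uniform vector in $\{0,\dots,\ell_m-1\}^d$. Call their cells *$k$-cells*. Let $A_k$ be the union of the $k$-cells that have more than half their sites in $A$. Then $A_0=A$ and $A_m=\emptyset$, so

$$J(A)\le\sum_{k<m}\big(J(A_k\setminus A_{k+1})+J(A_{k+1}\setminus A_k)\big).$$

Let $S$ be either set in the $k$th summand. It suffices to prove that $\boldsymbol E\,J(S)\le C|\partial A|$.

Summing (5) over cells gives $|A\triangle A_k|\le2\ell_k|\partial A|$, and hence $|S|\le4\ell_{k+1}|\partial A|$. For $k=0$ we are done, since $J(S)\le|S|\ln q$.

For $k\ge1$, put $s=\ell_k/2$. The set $S$ is a union of $k$-cells. Call one of them *outer* if it touches, possibly diagonally, a $k$-cell outside $S$. The other cells of $S$ are at distance greater than $2s$ from $S^c$. The three rules of Lemma 5 give

$$J(S)\le\epsilon_s|S|+\sum_{Q\text{ outer}}\Phi_s(Q). \tag{6}$$

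The first term is at most $C|\partial A|$, because $e^{-c\ell_k/2}\,2^{\sqrt{\ell_k}}$ is bounded.

*Charging cells to the boundary.* Call a $j$-cell a *border cell* if it touches another $j$-cell and exactly one of the two lies in $A_j$. Let $f\ge0$ be a fixed function on cubes of side $\ell_j$, whose expectation on every randomly placed cube is at most $C\ell_j^{d-1}$. We claim that

$$\boldsymbol E\sum_{\text{border }j\text{-cells }P}f(P)\le C|\partial A|. \tag{7}$$

Let $P^+$ be the cube of side $3\ell_j$ centered on $P$. If $P$ is a border cell, then $P^+$ has at least $\ell_j^d/2$ sites in $A$, and at least that many outside $A$. By (5), it contains at least $\ell_j^{d-1}/12$ edges of $\partial A$. Writing $a_e$ for the end of $e$ that lies in $A$, we see that the sum in (7) is at most

$$12\,\ell_j^{1-d}\sum_{e\in\partial A}\ \sum_{j\text{-cells }P:\ a_e\in P^+}f(P).$$

The inner sum runs over the cell containing $a_e$ and its $3^d-1$ neighbors. Each of these is a randomly placed cube, which proves (7).

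Now consider an outer cell $Q$. It differs from some neighbor in its membership in $A_k$ or in $A_{k+1}$.

In the first case, $Q$ is a border $k$-cell. We apply (7) with $j=k$ and $f=\Phi_s$, using Theorem 7.

In the second case, $Q$ lies in the outermost layer of $k$-cells of a border $(k+1)$-cell $P$. Let $f(P)$ be the sum of $\Phi_s$ over that layer, which has at most $2d(\ell_{k+1}/\ell_k)^{d-1}$ cells. If $P$ is randomly placed, each of these cells is distributed as a mixture of randomly placed cubes of side $\ell_k$, because $\ell_k$ divides $\ell_{k+1}$. Theorem 7 gives $\boldsymbol E\,f(P)\le C\ell_{k+1}^{d-1}$, and we apply (7) with $j=k+1$.

The sum in (6) therefore has expectation at most $C|\partial A|$. ∎

We can now compare the cost of a prescribed clustering with that of a well-placed one.

**Corollary 9** *Let $V$ be a cube whose side is a multiple of $2\ell$, partitioned into cubes of side $\ell$. Consider lattice DBNs on $V$ that forget locally, without evidence, at any fixed time.*

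1. *The projection error of the exact distribution is at most $C|V|(1+\log^*\ell)/\ell$.*
2. *For $d\ge2$, large $\ell$ and $t\ge\log_2\ell+2$, this order is attained with $q=16$, $K=4$ and $\lambda=\ln2$.*
3. *After a uniformly random shift of the grid, the expected projection error is at most $C|V|/\ell$.*

**Proof** The first claim follows from (1) and Theorem 8. For the second, tile $V$ with independent copies of a system from Theorem 3, with $\delta=1$. For the third, cover $V$ by at most $2^d|V|/\ell^d$ cells of the shifted grid, each of them randomly placed, and apply (1) and Theorem 7. ∎

## Conditioning on evidence

So far we have considered prediction. For monitoring, suppose that each site reveals a fixed function of its value at each step. Let $Y$ be all the evidence up to time $t$. The expected error of decoupling $A$ in the exact belief state is $I[X_A;X_{A^c}\mid Y]$.

**Definition 6** The *filter forgets locally* if $I[X_A;Z_s\mid Y]\le K|A|e^{-\lambda s}$ for all $t$, $A$ and $s$.

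This is the conclusion of Lemma 4, conditioned on the evidence. One might expect Theorem 8 to follow as before. However, conditioning can destroy (F2), and the logarithm of the earlier area laws then becomes necessary.

**Theorem 10** *Consider lattice DBNs with single-site evidence.*

1. *If the filter forgets locally, then $I[X_A;X_{A^c}\mid Y]\le C|\partial A|\ln(2|A|)$ for every finite nonempty $A$.*
2. *For $d\ge2$ and $\ell\ge4$, there is a system on $G_1\cup G_2$ in which both the dynamics and the filter forget locally, and $I[X_{G_1};X_{G_2}\mid Y]\ge c\,\ell^{d-1}\ln\ell$ for $t>\ell$.*
3. *For $d\ge2$, there is a system on $G_1\cup G_2$ whose dynamics forgets locally, and $I[X_{G_1};X_{G_2}\mid Y]\ge\ell^d\ln2$ for $t>\ell$.*

*Both examples have $q=16$, $K=8$ and $\lambda=\ln2$.*

**Proof** *Part 1* is the usual finite-propagation argument (Kastoryano & Eisert 2013; Brandão *et al.* 2015). Conditioning on $Y$ adds only single-site factors, so (F3) remains valid. Hence

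$$I[X_A;X_{A^c}\mid Y]\le I[X_A;Z_s\mid Y]+I_s[X_A;X_{A^c}\mid Y]\le K|A|e^{-\lambda s}+s\,|\mathrm{rim}(A)|\ln q.$$

Use $|\mathrm{rim}(A)|\le C|\partial A|$ and take $s=\lceil\ln(2|A|)/\lambda\rceil$.

For the examples it again suffices to take $d=2$. Both start from the all-zero state.

*Part 2.* Besides data and a mask, each site holds a bit $\zeta$, redrawn uniformly at every step, and an observed bit $O$. Let

$$O_{x,y}^{(t+1)}=\zeta_{x,y}^{(t)}+\zeta_{x,y-1}^{(t)},$$

with $O=0$ in the bottom row of $G_2$. For each column of $V$ and each slice $1,\dots,t-1$, the evidence determines the bits $\zeta$ up to one common uniform bit. These common bits are independent.

Let $W=\lfloor\frac12\log_2\ell\rfloor$, so that $W2^W\le\ell$. For each $x\le\ell-W+1$, start a chain of $W$ strands in column $x$. Its strands occupy the heights $(r2^W,(r+1)2^W]$, where $r=x\bmod W$. These chains are disjoint. The first strand of each chain takes as input the bit $\zeta$ at its lowest site. Mirror the chains in $G_2$.

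A strand of age $j$ and its mirror image have as parities two bits $\zeta$ from column $x$ and slice $t-j$. Given $Y$, they share one uniform bit, and different strands share independent bits. The conditional mutual information is therefore at least $(\ell-W+1)W\ln2$.

The dynamics forgets locally by the argument in Theorem 3. Indeed, every strand of age $j$ has at least $2^j$ sites, and $O$ depends only on the preceding bits $\zeta$.

For the filter, the case $s=1$ follows from $H[X_A]\le|A|\ln16$, and the case $s>t$ is trivial. For $2\le s\le t$, neither $Y$ nor $Z_s$ depends on the masks of slice $t-1$. The bits of $X_A$ other than the data are observed or freshly drawn. By Lemma 1,

$$I[X_A;Z_s\mid Y]\le I[\Pi;Z_s\mid Y],$$

where $\Pi$ lists the parities of the strands contained in $A$. There are at most $|A|2^{-W}$ of these, which gives the required bound for $s\le W$. For $s>W$, the list $\Pi$ depends only on bits $\zeta$ drawn after slice $t-s$. These bits are independent of $Z_s$, and $Y$ consists of a function of them together with a function of $Z_s$. So $I[\Pi;Z_s\mid Y]=0$.

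*Part 3* uses the familiar fact that observations can preserve a memory which the dynamics loses (Kaijser 1975). Each site holds a data bit $\eta$, a freshly drawn mask $\xi$, and an observed bit $O$. Site $(x,1)$ also holds a freshly drawn bit $R_x$. In $G_1$, let

$$\eta_{x,y}^{(t+1)}=\eta_{x,y-1}^{(t)}+\xi_{x,y}^{(t)},\qquad O_{x,y}^{(t+1)}=\xi_{x,y}^{(t)},$$

where $R_x^{(t)}$ replaces $\eta_{x,y-1}^{(t)}$ when $y=1$. Mirror this rule in $G_2$, using the same bits $R_x$.

From any initial state, the data, masks and bits $R_x$ of slice 2 are independent and uniform. The whole system is therefore stationary from slice 3 on. But for $t>\ell$, the evidence reveals all the masks that have been added to the current data. Given $Y$, both $\eta_{x,y}^{(t)}$ and its mirror image determine $R_x^{(t-y)}$. These are $\ell^2$ uniform bits, independent of each other and of $Y$. ∎

## Discussion and conclusions

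For unobserved lattice systems that forget locally, the volume in the bound of BK can be replaced by the boundary size times an iterated logarithm. In two or more dimensions no further improvement is possible, even with weak or sparse interaction at each boundary site. Since $\log^*$ is tiny at any feasible size, a designer may regard the cost of decoupling as proportional to the boundary. A theorem to that effect, however, needs either a random boundary or a stronger assumption than local forgetting.

Evidence has a larger effect. Observations can carry information from the boundary deep into a cluster in one step, and this removes the geometric bottleneck behind the iterated logarithm. A clustering that is accurate for prediction can therefore be much less accurate for monitoring.

Our upper bounds concern the best factored approximation to the exact distribution. They do not bound the error that a recursive algorithm accumulates by projecting at every step. Rebeschini and van Handel (2015) obtain local bounds of that kind under stronger assumptions on the tables. Our lower bounds apply to all algorithms whose beliefs factor across the given boundary.

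The examples use exact parity operations, synchronous updates, and tables that vary from site to site. They do not settle the continuous-time question of Brandão *et al.* We also leave open whether the iterated logarithm is needed in one dimension or with uniformly positive tables, and whether the upper bound gains a factor $\delta$ across a $\delta$-weak interface.

## References

Boyen, X., and Koller, D. 1998. Tractable inference for complex stochastic processes. In *Proc. UAI*.

Boyen, X., and Koller, D. 1999. Exploiting the architecture of dynamic systems. In *Proc. AAAI*.

Brandão, F.; Cubitt, T.; Lucia, A.; Michalakis, S.; and Pérez-García, D. 2015. Area law for fixed points of rapidly mixing dissipative quantum systems. *J. Math. Phys.* 56. arXiv:1505.02776.

Brandão, F., and Horodecki, M. 2015. Exponential decay of correlations implies area law. *Comm. Math. Phys.* 333.

Dean, T., and Kanazawa, K. 1989. A model for reasoning about persistence and causation. *Comp. Int.* 5(3).

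Firanko, R.; Goldstein, M.; and Arad, I. 2022. Area law for steady states of detailed-balance local Lindbladians. arXiv:2212.10061.

Hastings, M. 2007. An area law for one-dimensional quantum systems. *J. Stat. Mech.* P08024.

Herzberg, A.; Jarecki, S.; Krawczyk, H.; and Yung, M. 1995. Proactive secret sharing or: How to cope with perpetual leakage. In *Proc. CRYPTO*.

Ishai, Y.; Sahai, A.; and Wagner, D. 2003. Private circuits: Securing hardware against probing attacks. In *Proc. CRYPTO*.

Kaijser, T. 1975. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3.

Kastoryano, M., and Eisert, J. 2013. Rapid mixing implies exponential decay of correlations. *J. Math. Phys.* 54. arXiv:1303.6304.

Marcovici, I.; Sablik, M.; and Taati, S. 2019. Ergodicity of some classes of cellular automata subject to noise. *Electron. J. Probab.* 24(41).

Rebeschini, P., and van Handel, R. 2015. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25(5).

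Wolf, M.; Verstraete, F.; Hastings, M.; and Cirac, J. 2008. Area laws in quantum systems: Mutual information and correlations. *Phys. Rev. Lett.* 100.
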